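# Polynomial Tightness of Ellipsoidal Bounds for Time-Invariant Systems with Independent Time-Varying Uncertainty Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper bounds the conservatism of the $\mathcal S$-procedure in the stability analysis and ellipsoidal prediction of uncertain linear systems. The system data are time-invariant, and the uncertainty consists of real, independent, norm-bounded blocks that vary arbitrarily in time. For affine dependence on the blocks, we prove that exponential stability at uncertainty level 1 implies feasibility of the scaled quadratic Lyapunov inequality at level $cn^{-37}$, where $n$ is the state dimension and $c>0$ is absolute. At the same level and for every horizon, the predictor started at the origin admits multipliers that place its final ellipsoid inside any prescribed centered, nondegenerate ellipsoid enclosing the infinite-horizon reachable set at level 1. The factor does not depend on the number of blocks, the stability margin, or the spread of time scales. Well-posed linear fractional dependence costs a further factor, polynomial in the sizes of the uncertainty and the noise. The exponent is not optimized. Examples show that the factor must grow at least linearly in $n$, and that the stability result fails for repeated scalars and for time-varying data.

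**Keywords:** Set-valued prediction, quadratic stability, semidefinite relaxation, converse Lyapunov theorems.

## 1 Introduction

Calafiore and El Ghaoui [7] bound the states of an uncertain linear system by ellipsoids, using one linear matrix inequality (LMI) per time step. The same multipliers give the standard scaled small-gain test for robust stability. Their paper leaves open how sharp such bounds are in the presence of structured model uncertainty. We study this question in terms of the uncertainty level: by what factor must the uncertainty be reduced before the relaxation certifies what is true of the actual system?

Earlier results compare other pairs of quantities. The matrix cube theorem [3] compares an LMI with *quadratic* stability, and does not address the gap between quadratic and true stability. Scaled small-gain tests are exact when the perturbations may be operators with memory [8, 11, 14], a much larger class than time-varying parameters. Ellipsoidal norms approximate the true *growth rate* within $\sqrt n$ [1, 4], which gives no stability certificate for a lightly damped or finely sampled system.

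Closest to our question are the works of Megretski and Rump. Megretski [10] asked how conservative the circle criterion is, and Rump [13] showed that the periodic formulation of this problem admits no dimension-free constant. For static equations, Rump [12] compared componentwise regularity with a spectral radius test, within a factor linear in the matrix order; see [15] for a recent sharpening. Applied to a whole trajectory, that factor grows with the horizon.

The main contribution of this paper is a bound that is polynomial in the state dimension alone, for any number of independent blocks entering affinely. To our knowledge, no bound depending only on the dimension was previously available for this class.

The proof follows a cycle of uncertainty channels with large gain. Adjacent channels are merged, from the fastest connection to the slowest, until a single channel remains, and an explicit oscillation then destabilizes it. Each merger loses a polynomial factor but collects the gain of one connection, so the losses do not compound over the time scales.

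Section 2 states the result. Section 3 treats rank-one channels and contains the core of the proof. Section 4 constructs the certificates and gives examples, and Section 5 concludes. Auxiliary results are in the Appendix.

### 1.1 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $|\cdot|$ for the entrywise absolute value, and $\mathrm{sr}(\cdot)$ for the spectral radius. A matrix is *stable* if its spectral radius is below 1. Constants $c,C,C_1,C_2$, and those implicit in $O(\cdot)$, are absolute. A function $F(z)=\sum_k f_kz^{-k}$ acts on sequences by $(Fp)_t=\sum_k f_kp_{t-k}$.

**Ellipsoids.** For $P\succ0$, let $\mathcal E(P)=\{x:x^TP^{-1}x\le1\}$.

**Nonnegative matrices.** If $X$ is entrywise nonnegative, then $\mathrm{sr}(X)=\limsup_m(\operatorname{trace}X^m)^{1/m}$. Moreover, $\mathrm{sr}(X)<1$ if and only if $Xy<y$ for some vector $y>0$.

## 2 Uncertain systems and the main result

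Consider the system

$$x_+=Ax+\sum_{j=0}^{\ell}L_jp_j,\qquad q_i=R_ix+\sum_{j=0}^{\ell}H_{ij}p_j,\qquad p_i=\Delta_iq_i\quad(1\le i\le\ell),\tag{2.1}$$

where $x\in\mathbb R^n$, and $p_0=u\in\mathbb R^{n_u}$ is additive noise. This is the prediction model of [7], with constant data and independent full blocks. At *level* $\rho$, the real matrices $\Delta_i$ and the noise are chosen freely at each time, subject to $\|\Delta_i\|\le\rho$ and $\|u\|\le\rho$.

We assume that (2.1) is well posed at level 1, so that it determines $x_+=A(\Delta)x+B(\Delta)u$. The model is *affine* if all $H_{ij}$ vanish. Let $\nu$ be $nn_u$ plus the total number of entries of the blocks.

Exponential stability at level 1, uniformly over the uncertainty, is equivalent to the existence of a norm $\varphi$ and a number $\vartheta<1$ such that

$$\varphi(A(\Delta)x)\le\vartheta\varphi(x)\quad\text{for all }x\text{ and all admissible }\Delta.\tag{2.2}$$

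Let $\mathcal X$ be the set of all states reachable from the origin at level 1, in any number of steps.

A step $\mathcal E(P)\to\mathcal E(P_+)$ is *certified at level* $\rho$ if there are $\lambda_x,\lambda_0,\dots,\lambda_\ell\ge0$ such that, for all $x$ and $p$,

$$1-x_+^TP_+^{-1}x_+\ge\lambda_x(1-x^TP^{-1}x)+\lambda_0(\rho^2-\|u\|^2)+\sum_{i\ge1}\lambda_i(\rho^2\|q_i\|^2-\|p_i\|^2).\tag{2.3}$$

Up to a Schur complement, this is the prediction LMI of [7, Theorem 2.1 and Proposition 3.1] for centered ellipsoids.

**Theorem 2.1.** *Let (2.1) be exponentially stable at level 1. Put $\rho=cn^{-37}$ if the model is affine, and $\rho=cn^{-36}\nu^{-3}$ in general.*

*(a) There are $Q\succ0$ and $\lambda_i>0$ such that, for $u=0$ and all $(x,p)\ne0$,*

$$x_+^TQx_+-x^TQx+\sum_{i\ge1}\lambda_i(\rho^2\|q_i\|^2-\|p_i\|^2)<0.\tag{2.4}$$

*(b) Let $P_*\succ0$ and $\mathcal X\subseteq\mathcal E(P_*)$. For every $T\ge1$ there are $P_0,\dots,P_T\succ0$ such that each step $\mathcal E(P_k)\to\mathcal E(P_{k+1})$ is certified at level $\rho$, and $P_T\preceq P_*$.*

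**Remark 2.1 (Stability radius).** Let $\rho_{\rm true}$ and $\rho_{\rm LMI}$ be the suprema of the levels at which an affine model is exponentially stable and satisfies (2.4), respectively. By rescaling,

$$\rho_{\rm LMI}\le\rho_{\rm true}\le Cn^{37}\rho_{\rm LMI}.$$

The same holds in continuous time. Indeed, an exponentially stable inclusion has a norm in which $I+hA(\Delta)$ is a uniform strict contraction for small $h>0$. Apply (a) to this Euler scheme, and drop the nonnegative term $h^2\dot x^TQ\dot x$.

**Remark 2.2 (Scope).** The multipliers in (b) are chosen for the whole horizon. Nothing is claimed about greedy stepwise minimization, the intermediate ellipsoids, or measurement updates.

## 3 Rank-one uncertainty channels

Throughout this section, $\varphi$ is a norm on $\mathbb R^n$, $\vartheta<1$, and $\varphi(Ax)\le\vartheta\varphi(x)$ for all $x$.

### 3.1 An oscillation with a margin

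For this subsection, put

$$J=20n+1,\qquad Q=13J,\qquad K=1+2QJ,\qquad\Theta=(4Q+2)^2+1.$$

Define $\kappa=20K\Theta=O(n^4)$, and note that $\kappa\ge20K^2$.

**Lemma 3.1.** *Let $F$ be a real, strictly proper rational function of degree at most $n$, with poles in $|z|<1$. Suppose that $F$ takes no real value of modulus at least 1 on $|z|\ge1$, and that $\max_{|z|=1}|F|=\kappa$.*

*Then there are $r\ge1$, a set $\mathcal T\subseteq\mathbb Z$ unbounded above, and a real sequence $p$ supported on $\mathcal T$ with $|p_t|\le2$, such that $q=F(r\,\cdot)p$ satisfies*

$$|q_t|\ge|p_t|+\frac1{4n}\qquad(t\in\mathcal T).$$

**Proof.** Choose $\omega$ with $|F(e^{i\omega})|=\kappa$. By Dirichlet's approximation theorem, $\omega=\omega_0+\omega'$, where $\omega_0\in(2\pi/N)\mathbb Z$, $1\le N\le Q$, and $N|\omega'|\le2\pi/Q$. Consider the odd integers $k=1+2Nj$ with $|j|\le J$.

*Case 1: one of them satisfies $|F(e^{ik\omega})|\le\Theta$.* Put

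$$p(\theta)=\cos(\theta+\phi)-\cos\phi\,\cos k\theta+k^{-1}\sin\phi\,\sin k\theta.$$

Then $p(0)=p'(0)=0$, so $|p(\theta)|\le\min(2,K^2\theta^2)$. Along $\theta=\omega t+\pi/2$, the response of $F$ is

$$q(\theta)=\kappa\cos(\theta+\psi)+q_k(\theta),\qquad|q_k|\le\Theta,\quad|q_k'|\le K\Theta.$$

The value $q(0)$ is linear in $(\cos\phi,\sin\phi)$, so we can choose $\phi$ with $q(0)=0$. Then $\kappa|\cos\psi|\le\Theta$. For $|\theta|\le\pi/2$ we obtain

$$|q(\theta)|\ge\Big(\frac2\pi\kappa|\sin\psi|-\Theta-K\Theta\Big)|\theta|\ge\frac\kappa2|\theta|,\qquad|p(\theta)|\le\frac\kappa8|\theta|.$$

Both functions change sign when $\theta$ is shifted by $\pi$.

Let $\zeta=1/(16nK^2)$. Let $\mathcal T$ consist of the times at which $\theta$ is at distance at least $\zeta$ from $\pi\mathbb Z$. This set is unbounded above, by recurrence of rotations. Replace $p$ by zero outside $\mathcal T$. By Lemma A.2, the response changes by at most $2n\kappa K^2\zeta^2=\kappa\zeta/8$. The remaining margin is at least $\kappa\zeta/4\ge1/(4n)$, which proves the claim with $r=1$.

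*Case 2: $|F(e^{ik\omega})|>\Theta$ for all these $k$.* We first find $r\ge1$ with

$$|F(re^{i\omega_0})|\ge4Q.\tag{3.1}$$

If $\omega'=0$, take $r=1$. Otherwise put $h=2N|\omega'|$ and $a=(J-1)h<1$. Modulo $2\pi$, the angles $k\omega$ form a grid of spacing $h$ that covers $I=[\omega_0-a,\omega_0+a]$. The equation $|F|=\Theta$ has at most $2n$ solutions on the circle. Hence the part of $I$ on which $|F|\le\Theta$ has length at most $2nh$.

Take $1/r=1-a/10$. The Poisson measure of the point $re^{i\omega_0}$ has density at most $10/(\pi a)$, and its mass outside $I$ is at most $2(r-1)/(\pi a)<0.08$. It therefore gives the set $\{|F|>\Theta\}$ mass at least $1-1/\pi-0.08>1/2$.

By hypothesis, $1-F^2$ avoids $(-\infty,0]$ on $|z|\ge1$. With the principal square root, $\log|1+\sqrt{1-F^2}|$ is thus nonnegative and harmonic there, including at infinity. It is at most $\log(2+|F|)$, and it is at least $\log(\Theta-1)$ where $|F|>\Theta$. Poisson's formula gives $2+|F(re^{i\omega_0})|\ge\sqrt{\Theta-1}$, which is (3.1).

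Now take $p_t=\cos(\omega_0t+\phi)$, with $\phi$ chosen so that the response has phase $\omega_0t+\pi/2+\pi/(2N)$. Then $|q_t|\ge4Q\sin(\pi/(2N))\ge4$ for all $t$, and we take $\mathcal T=\mathbb Z$. □

### 3.2 Approximately realizable channels

Merged channels can only be implemented up to small errors. We measure these errors in seminorms adapted to the time scale.

Fix vectors $c_1,\dots,c_m$ and a number $M\ge1$. For integers $\tau\ge1$, define

$$\beta(x)=\max_i\sup_{t\ge0}|c_i^TA^tx|,\qquad N_\tau(x)=\max_i\sup_{t\ge0}(1+t/\tau)|c_i^TA^tx|.$$

Neither seminorm is increased by $A$. Also $\beta\le N_\tau$, and $N_\tau$ is nonincreasing in $\tau$.

Put $B_0=2\pi n^3$ and $\Phi=A^\tau$. If $N_\tau(e_k)\le1$ for all $k$, then for every $J\ge1$,

$$\sum_{k\ge0}\beta(\Phi^ke_k)\le B_0,\qquad N_{J\tau}\Big(\sum_{k<J}\Phi^ke_k\Big)\le2B_0.\tag{3.2}$$

To see this, let $f$ be a linear functional with $|f|\le\beta$, and let $N_\tau(e)\le1$. Then $|f(\Phi^ke)|\le1/(k+1)$, so Lemma A.2 gives $\sum_k|f(\Phi^ke)|\le2\pi n$. Expanding in Auerbach bases for the two seminorms (Lemma A.1) proves the first inequality. For the second, use the first when $t\le J\tau$. When $t>J\tau$, the relevant quantity is at most $(2t/(J\tau))\cdot J\tau/t=2$.

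Let $D=bc^T$. The pair $(\tau,D)$ is *normalized* if the factors can be chosen so that $|c^Tx|\le\beta(x)$ for all $x$ and $N_\tau(b)\le M$. It is *$\eta$-realizable* if, for every $x$ and every $\delta\in[-1,1]$, there is $e$ such that

$$\varphi(A^\tau x+\delta Dx+e)\le\vartheta\varphi(x),\qquad N_\tau(e)\le\eta\beta(x).\tag{3.3}$$

Both properties persist when $D$ is multiplied by a number in $[-1,1]$. They also persist under *padding*, which replaces $(\tau,D)$ by $(\tau+s+s',A^{s'}DA^s)$.

**Lemma 3.2 (Loop gain).** *Let $\eta_*=(2M)^{-C_1n^6}$, with $C_1$ sufficiently large. If $(\tau,bc^T)$ is normalized and $\eta$-realizable with $\eta\le\eta_*$, then*

$$\sum_{k\ge0}|c^TA^{k\tau}b|\le\kappa_1:=4n\kappa.$$

**Proof.** Put $G(z)=c^T(zI-\Phi)^{-1}b$. By Lemma A.2, it suffices to show that $|G|\le2\kappa$ on the unit circle. Every trajectory generated by (3.3) tends to zero.

*1. A closed-loop estimate.* Let $|\delta_0|\le1$ and $R\ge1$. Suppose that $S=(1-\delta_0G)^{-1}$ satisfies $|S|\le S_0$ on $|z|=R$, where $S_0\ge1$. Write $\langle a\rangle=\sup_{t\in\mathbb Z}R^{-t}|a_t|$. Consider sequences on $\mathbb Z$, with $R^{-t}x_t$ and $R^{-t}v_t$ bounded, that satisfy

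$$x_{t+1}=\Phi x_t+b(\delta_0y_t+v_t)+e_t,\qquad y_t=c^Tx_t,\qquad N_\tau(e_t)\le\eta\beta(x_t).\tag{3.4}$$

Let $X=\langle\beta(x)\rangle$. Variation of constants and (3.2) give

$$X\le B_0M(\langle y\rangle+\langle v\rangle)+B_0\eta X,\qquad\langle y-G(\delta_0y+v)\rangle\le B_0\eta X,$$

and $\langle Gv\rangle\le B_0M\langle v\rangle$. By Lemma A.2, convolution with the Laurent expansion of $S$ on $|z|=R$ has gain at most $3nS_0$ for $\langle\cdot\rangle$. With $Z=4nS_0B_0^2M^2$, it follows that

$$X\le Z\langle v\rangle+Z\eta X,\qquad\langle y-SGv\rangle\le Z\eta X.$$

Every $S_0$ used below satisfies $\log S_0=O(n^6)$. We choose $C_1$ so that $32nZ^2\eta_*\le1$ for these values. Then

$$X\le2Z\langle v\rangle,\qquad\langle y-SGv\rangle\le\langle v\rangle/(16n).\tag{3.5}$$

*2. A real margin gives a complex margin.* Let $\gamma\ge1/(576n^6)$, $|\delta_0|+\gamma\le1$ and $R\ge1$. Suppose that $\mathrm{sr}(\Phi+\delta D)<R$ for all real $\delta$ with $|\delta-\delta_0|\le\gamma$. We claim that

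$$\gamma|SG|<\kappa\quad\text{on }|z|=R.\tag{3.6}$$

If not, increase $R$ until the maximum equals $\kappa$. The function $F(z)=\gamma(SG)(Rz)$ satisfies the hypotheses of Lemma 3.1, because a real value $F(z)=a$ with $|a|\ge1$ would make $Rz$ an eigenvalue of $\Phi+(\delta_0+\gamma/a)D$. Take $r,\mathcal T,p,q$ from that lemma, and replace $R$ by $Rr$. By the maximum principle, Step 1 applies with $S_0=1+\kappa/\gamma$.

Set $v_t=\gamma R^tp_t$, so that $(SGv)_t=R^tq_t$ and $\langle v\rangle\le2$. For $t\le0$, let $x_t$ be the solution of (3.4) with $e=0$ and $R^{-t}x_t$ bounded.

Suppose the trajectory has been constructed up to time $t\ge0$. Continue it provisionally with zero errors, and apply (3.5). If $t\in\mathcal T$, we obtain

$$|y_t|\ge R^t\big(|p_t|+1/(8n)\big).$$

Hence $\delta=\delta_0+v_t/y_t$ lies in $[-1,1]$. If $t\notin\mathcal T$, take $\delta=\delta_0$. In both cases (3.3) supplies $e_t$ and $x_{t+1}$. The resulting trajectory does not tend to zero. This contradiction proves (3.6).

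*3. Constant gains cannot produce growth.* Let $d(s)=\max_{|\delta|\le s}\mathrm{sr}(\Phi+\delta D)-1$, with $\delta$ real. Suppose that $d(1/2)>0$. With $\gamma=1/(576n^6)$, Lemma A.3 gives $s\in[1/2,3/4]$ such that

$$d':=d(s+\gamma)\le\Lambda d(s),\qquad\log\Lambda=O(n^4\log2n).$$

Choose $|\delta_0|\le s$ attaining $d(s)$. By Step 2, $|S|\le1+\kappa/\gamma$ on the circle of radius $1+2d'$.

Choose $R\in(1,1+d(s))$ at distance at least $d(s)/(2n+2)$ from the moduli of all eigenvalues of $\Phi+\delta_0D$. We use the identity

$$S(z)=\det(zI-\Phi)/\det(zI-\Phi-\delta_0D).$$

When $z$ moves radially from radius $1+2d'$ to radius $R$, each linear factor of the numerator grows by at most a factor 2. Each factor of the denominator shrinks by at most a factor $1+4(n+1)\Lambda$. Thus Step 1 applies at radius $R$ with

$$S_0=(1+\kappa/\gamma)(2+8(n+1)\Lambda)^n.$$

Let $(z_0,\xi)$ be an eigenpair of $\Phi+\delta_0D$ with $|z_0|=1+d(s)$. Since $\Phi$ is stable, we can normalize $c^T\xi=1$. Put $x_t=\operatorname{Re}(z_0^t\xi)$ for $t\le0$, and continue by (3.3) with $\delta=\delta_0$. Then $R^{-t}x_t$ is bounded, and (3.5) with $v=0$ gives $X=0$. This contradicts $c^Tx_0=1$.

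Therefore $d(1/2)\le0$. Step 2, with $\delta_0=0$, $\gamma=1/2$ and $R\downarrow1$, completes the proof. □

### 3.3 Accumulation and composition

Put $\Xi=72B_0^3M^2$. The next lemma replaces $J$ successive uses of a channel by one rank-one channel whose strength is proportional to $J$. The loss does not depend on $J$.

**Lemma 3.3 (Accumulation).** *Let $(\tau,D)$ be normalized and $\eta$-realizable, with $0<\eta\le\eta_*$. For every $J\ge1$ there is $t_0\in\{0,\dots,J-1\}$ such that the pair*

$$\Big(J\tau,\ \frac{J}{8n^2\kappa_1\log_2(1/\eta)}\,\Phi^{J-1-t_0}D\Phi^{t_0}\Big)$$

*is $\Xi\eta$-realizable.*

**Proof.** Let $Y_t=\Phi^{J-1-t}D\Phi^t$. By Lemma A.1, there are $t_0$ and $a_t\in[-1,1]$ with

$$(J/n^2)Y_{t_0}=\sum_{t<J}a_tY_t.$$

Fix $x$ and $\delta$. The case $\beta(x)=0$ is immediate, so assume $\beta(x)=1$. Put $q_t=c^T\Phi^tx$, so that $|q_t|\le1$. Let $X_0=4B_0M$, and choose the integer $\mu$ with

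$$4B_0X_0\eta\le2^{-\mu}<8B_0X_0\eta.$$

For $C_1$ large, $1\le\mu\le\log_2(1/\eta)$.

For each $l=0,\dots,\mu-1$, define an input by

$$p_t=\delta a_tq_t/(8\kappa_1)\quad\text{if }2^{-l-1}<|q_t|\le2^{-l},\qquad p_t=0\quad\text{otherwise}.$$

We claim that (3.3) can generate $x_{t+1}=\Phi x_t+bp_t+e_t$ from $x_0=x$, with $N_\tau(e_t)\le\eta X_0$. Inductively, (3.2) gives $\beta(x_t)\le1+B_0M+B_0\eta X_0\le X_0$. Lemma 3.2 gives

$$|c^Tx_t-q_t|\le2^{-l}/8+B_0\eta X_0\le2^{-l}/4.$$

Whenever $p_t\ne0$, we therefore have $|c^Tx_t|\ge2^{-l}/4\ge|p_t|$. The required gain $p_t/(c^Tx_t)$ is admissible, which proves the claim.

Average the $\mu$ final states. By convexity, the average has $\varphi$-norm at most $\vartheta\varphi(x)$. It equals

$$\Phi^Jx+\frac{\delta}{8\kappa_1\mu}\sum_ta_tY_tx+e,$$

where $e$ collects the propagated errors and the omitted terms with $|q_t|\le2^{-\mu}$. By (3.2),

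$$N_{J\tau}(e)\le2B_0(\eta X_0+M2^{-\mu})\le\Xi\eta.\qquad\square$$

**Lemma 3.4 (Composition).** *If $(\tau_1,D_1)$ and $(\tau_2,D_2)$ are normalized and $\eta$-realizable, with $\eta\le1$, then $(\tau_1+\tau_2,D_2D_1)$ is $\Xi\eta$-realizable.*

**Proof.** For $s=\pm1$, apply the first pair with gain $s$ and error $e_s$. Then apply the second with gain $\delta s$ and error $e_s'$. The average of the two results is

$$A^{\tau_1+\tau_2}x+\delta D_2D_1x+\tfrac12\sum_s\big(A^{\tau_2}e_s+\delta sD_2e_s+e_s').$$

The last term has $N_{\tau_1+\tau_2}$-seminorm at most $(1+M+(1+M+\eta))\eta\beta(x)\le\Xi\eta\beta(x)$. □

### 3.4 Gains around cycles

**Theorem 3.1.** *Consider at most $n^2$ matrices $D_i=b_ic_i^T$, each satisfying $\varphi(Ax\pm D_ix)\le\vartheta\varphi(x)$ for all $x$. Give the edge $i\to j$ the weight*

$$\max_{t\ge0}\,(t+1)|c_j^TA^tb_i|.$$

*Then the geometric mean of the weights around any cycle is at most $C_2n^{31}$.*

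**Proof.** Let $M=C_2n^{31}$, and set

$$\eta_0=\Xi^{-2n^2}\eta_*,\qquad\Lambda_0=32n^4\kappa_1\log_2(1/\eta_0)=O(n^{15}\log2M).$$

Choose $C_2$ so that $M\ge2\Lambda_0^2$ for all $n$.

Suppose the largest cycle mean exceeds $M$. It is attained on a simple cycle, of length $m\le n^2$. Discard the other channels, and shrink the $b_i$ until this mean equals $M$. Rescale $(b_i,c_i)$ to $(s_ib_i,c_i/s_i)$ so that every edge of the cycle has weight $M$. Any other edge closes a cycle with an arc of the chosen one, and so has weight at most $M$. Define $\beta$ and $N_\tau$ from these $c_i$.

For each edge $e$ of the cycle, let $t_e$ attain its weight, and put $\sigma_e=\lfloor t_e/2\rfloor+1$. Let $\pi$ be an arc from channel $i$ to channel $j$, containing $k$ channels. Let $\sigma(\pi)$ be the largest $\sigma_e$ among its $k-1$ edges, with $\sigma(\pi)=1$ if $k=1$. For $\sigma\ge\sigma(\pi)$, define

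$$\tau(\pi,\sigma)=2\sigma-1+\sum_{e\in\pi}(t_e+1),\qquad D(\pi,\sigma)=\sigma A^{\sigma-1}b_jc_i^TA^{\sigma-1}.$$

Then $\sigma\le\tau\le2k\sigma$. This pair is normalized, because

$$N_\tau(\sigma A^{\sigma-1}b_j)\le\sup_t\frac{\sigma M(1+t/\tau)}{t+\sigma}\le M.$$

We prove the following two statements by induction on $k$.

1. At $\sigma=\sigma(\pi)$, the pair $(\tau(\pi,\sigma),D(\pi,\sigma))$ is $\Xi^{2k-2}\eta_0$-realizable.
2. For every $\sigma'\ge\sigma(\pi)$, the pair $(\tau(\pi,\sigma'),D(\pi,\sigma')/\Lambda_0)$ is $\Xi^{2k-1}\eta_0$-realizable.

All these tolerances lie in $[\eta_0,\eta_*]$. For $k=1$, statement 1 is the hypothesis.

To deduce statement 2 from statement 1, apply Lemma 3.3 with $J=\lfloor(\sigma'-\sigma)/\tau\rfloor+1$. Since $(J-1)\tau\le\sigma'-\sigma$, we can pad until both outer powers of $A$ equal $\sigma'-1$. The length becomes $\tau+2(\sigma'-\sigma)=\tau(\pi,\sigma')$. Also $J\tau\ge\max(\sigma,\sigma'-\sigma)\ge\sigma'/2$, so $J\sigma\ge\sigma'/(4n^2)$. The resulting coefficient is therefore at least $\sigma'/\Lambda_0$, as required.

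To prove statement 1 for $k\ge2$, split $\pi$ into $\pi_1,\pi_2$ at an edge $e$ with $\sigma_e=\sigma=\sigma(\pi)$. Apply statement 2 to both parts, at scale $\sigma$. Append $d=t_e-2(\sigma-1)\in\{0,1\}$ nominal steps to the first, and compose by Lemma 3.4. The length is $\tau(\pi,\sigma)$, the tolerance is at most $\Xi^{2k-2}\eta_0$, and the matrix is

$$\Lambda_0^{-2}D(\pi_2,\sigma)A^dD(\pi_1,\sigma)=\pm\frac{\sigma M}{(t_e+1)\Lambda_0^2}\,D(\pi,\sigma).$$

The scalar factor has modulus at least $M/(2\Lambda_0^2)\ge1$. This completes the induction.

Finally, cut the cycle at an edge $e$ with the largest $\sigma_e$. Apply statement 2 to the remaining arc at scale $\sigma_e$, and append $t_e-2(\sigma_e-1)$ nominal steps. We obtain a normalized, $\eta_*$-realizable pair $(\tau,bc^T)$ with

$$|c^Tb|\ge M/(2\Lambda_0)\ge\Lambda_0>\kappa_1.$$

This contradicts Lemma 3.2. □

The restriction on the number of channels can now be removed.

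**Corollary 3.1.** *Let finitely many $D_i=b_ic_i^T$ satisfy $\varphi(Ax+\sum_i\delta_iD_ix)\le\vartheta\varphi(x)$ for all $x$ and all $|\delta_i|\le1$. Then the matrix $\mathcal K_{ij}=\sum_{t\ge0}|c_i^TA^tb_j|$ satisfies $\mathrm{sr}(\mathcal K)\le Cn^{36}$.*

**Proof.** Discard zero channels, and let $\mathcal Z=\sum_i[-1,1]D_i$. Among the matrices $D_i/\|D_i\|_{\mathcal Z}$, choose a basis $E_1,\dots,E_N$ of their span with maximal volume. Each $E_k$ has rank one and belongs to $\mathcal Z$, and $N\le n^2$. By Cramer's rule and Lemma A.1,

$$D_i=\sum_ka_{ik}E_k,\qquad\sum_i|a_{ik}|\le\sum_i\|D_i\|_{\mathcal Z}\le n^2.$$

Since the channels have rank one,

$$\operatorname{trace}\mathcal K^m=\sum_{i_1,\dots,i_m}\ \sum_{t_1,\dots,t_m}\big|\operatorname{trace}(A^{t_1}D_{i_1}\cdots A^{t_m}D_{i_m})\big|\le n^{2m}\operatorname{trace}\mathcal K_E^m,$$

where $\mathcal K_E$ is the corresponding matrix for the $E_k$. Theorem 3.1 and Lemma A.2 give $\operatorname{trace}\mathcal K_E^m\le(n^2\cdot2\pi n\cdot C_2n^{31})^m$. Take $m$-th roots. □

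## 4 Ellipsoidal certificates

### 4.1 From blocks to rank-one channels

For the unforced system (2.1), define the gain matrix

$$\mathcal G_{ij}=\|H_{ij}\|+\sum_{t\ge0}\|R_iA^tL_j\|.$$

**Proposition 4.1.** *Under (2.2), $\mathrm{sr}(\mathcal G)\le Cn^{37}$ in the affine case. In general, $\mathrm{sr}(\mathcal G)\le Cn^{36}\nu^3$, provided the blocks have at most $\nu$ entries in total.*

**Proof.** Regard each entry of each block as a scalar parameter. A block norm is at most the sum of the absolute values of its entries. Expanding traces of powers shows that $\mathrm{sr}(\mathcal G)$ is at most the spectral radius of the gain matrix of this scalar model.

In the affine case, first change orthonormal bases so that each $L_i$ has at most $n$ nonzero columns and each $R_i$ at most $n$ nonzero rows. The corresponding entries of $\Delta_i$ may range independently over $[-1/n,1/n]$. Corollary 3.1 gives the claim.

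In general, the entries may range over $[-1/\nu,1/\nu]$. Rescale them to $[-1,1]$, at the cost of a factor $\nu$, and denote the scalar model by $(A,L,R,H)$. Fix $x$ and $v$ in the unit balls of $\varphi$ and its dual norm. Put $q=Rx$ and $r=L^Tv$, and take any $a>\vartheta-v^TAx\ge0$. Then

$$f(\Delta):=r^T\Delta(I-H\Delta)^{-1}q<a$$

for all diagonal $\Delta$ with entries in $[-1,1]$. Define

$$Y=\begin{bmatrix}H+qr^T/(2a)&q\\ r^T/(2a)&0\end{bmatrix}.$$

For $|\delta_0|\le1$,

$$\det(I-\operatorname{diag}(\Delta,\delta_0)Y)=\det(I-\Delta H)\Big(1-\frac{(1+\delta_0)f(\Delta)}{2a}\Big)\ne0.$$

By Lemma A.4, $\mathrm{sr}(|Y|)<k_0:=6(\nu+1)$. Hence there is $y>0$ such that $|Y|(y,1)\le k_0(y,1)$. This implies

$$|q|\le k_0y,\qquad|r|^Ty\le2ak_0,\qquad|H|y\le2k_0^2y.$$

Put $\varepsilon_0=1/(4k_0^2)$ and $W=\varepsilon_0(I-\varepsilon_0|H|)^{-1}$. Then $W$ is nonnegative and $|r|^TW|q|\le a$.

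Since $x$, $v$ and $a$ were arbitrary, the rank-one channels $W_{ij}L_iR_j$ satisfy the hypothesis of Corollary 3.1. Their gain matrix has spectral radius $\mathrm{sr}(W\mathcal K)$, where $\mathcal K_{ij}=\sum_t|R_iA^tL_j|$. Thus $\mathrm{sr}(W\mathcal K)<\Gamma$ for some $\Gamma=O(n^{36})$ with $\Gamma\ge1$.

It follows that $I-\varepsilon_0|H|-\varepsilon_0\mathcal K/\Gamma$ has a nonnegative inverse. Therefore $\mathrm{sr}(|H|+\mathcal K)<\Gamma/\varepsilon_0=O(n^{36}\nu^2)$. □

### 4.2 Proof of Theorem 2.1

**Part (a).** For small $c$, Proposition 4.1 gives $\rho\,\mathrm{sr}(\mathcal G)<1$. Choose positive vectors with $\rho\mathcal Gy<y$ and $\rho\mathcal G^Tw<w$, and put $\lambda_i=w_i/y_i$.

At any frequency, the response of the nominal system satisfies $\|q_i\|\le\sum_j\mathcal G_{ij}\|p_j\|$. For $p\ne0$, the Cauchy–Schwarz inequality gives

$$\sum_i\lambda_i\rho^2\|q_i\|^2\le\sum_{i,j}\rho w_i\mathcal G_{ij}\|p_j\|^2/y_j<\sum_j\lambda_j\|p_j\|^2.$$

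Since $A$ is stable, the strict bounded real lemma [6] converts this frequency inequality into (2.4).

**Part (b).** Choose coordinates in which $P_*=I$. Close the noise channel by an additional block, $u=\Delta_0x/2$ with $\|\Delta_0\|\le1$.

This augmented system is exponentially stable. To see it, let $\mathcal C$ be the closed convex hull of $\mathcal X$, and let $\mathcal B$ be a $\varphi$-ball inside the Euclidean unit ball. For $x\in\mathcal C+\mathcal B$ we have $\|u\|\le1$, so $x_+\in\mathcal C+\vartheta\mathcal B$. The latter set is a compact subset of the interior of the symmetric body $\mathcal C+\mathcal B$.

Apply Proposition 4.1 to the augmented system, and put $\varepsilon=3\rho$. For small $c$, its gain matrix satisfies $\varepsilon\mathcal Gy<y$ for some $y>0$ with $y_0=1$. Put $h=2/\varepsilon$.

Return to the original system, started at $x_0=0$. Index its signals by $\alpha=(k,i)$, where $0\le k<T$ and $0\le i\le\ell$, and set $y_\alpha=y_i$. Taking norms of the impulse responses gives nonnegative coefficients such that

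$$\|q_\alpha\|\le\sum_{\alpha'}g_{\alpha\alpha'}\|p_{\alpha'}\|,\qquad\|x_T\|\le\sum_\alpha f_\alpha\|p_\alpha\|.$$

For $i=0$ we set $q_\alpha=0$ and $g_{\alpha\alpha'}=0$. The inequality $\varepsilon\mathcal Gy<y$ yields $\varepsilon gy<y$, and its row 0 yields $f^Ty<h$.

Choose $\tilde f>f$ with $\tilde f^Ty<h$. Define $w=(I-\varepsilon g^T)^{-1}\tilde f>0$ and $\lambda_\alpha=w_\alpha/y_\alpha$. By Cauchy–Schwarz, for $p\ne0$,

$$\frac{\|x_T\|^2}{h}+\sum_\alpha\lambda_\alpha\varepsilon^2\|q_\alpha\|^2\le\sum_\alpha\frac{f_\alpha+w_\alpha-\tilde f_\alpha}{y_\alpha}\|p_\alpha\|^2<\sum_\alpha\lambda_\alpha\|p_\alpha\|^2.\tag{4.1}$$

Also $\sum_k\lambda_{(k,0)}\le w^T(y-\varepsilon gy)=\tilde f^Ty<h$.

Let $Q_T=I/h$. For $k<T$, define $x^TQ_kx$ as the supremum, over all inputs $p$ applied from $x_k=x$, of

$$\frac{\|x_T\|^2}{h}+\sum_{j=k}^{T-1}\Big(\omega\|x_j\|^2+\sum_{i\ge0}\lambda_{(j,i)}\big(\rho^2\|q_{(j,i)}\|^2-\|p_{(j,i)}\|^2\big)\Big).$$

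For small $\omega>0$, inequality (4.1) makes this expression strictly concave in $p$. The supremum is thus a finite quadratic form, and $Q_k\succeq\omega I$. Dynamic programming gives

$$x^TQ_kx\ge x_+^TQ_{k+1}x_+-\lambda_{(k,0)}\|u\|^2+\sum_{i\ge1}\lambda_{(k,i)}(\rho^2\|q_i\|^2-\|p_i\|^2).$$

Put $s_0=\rho^2h$, $s_{k+1}=s_k+\rho^2\lambda_{(k,0)}$ and $P_k=s_kQ_k^{-1}$. After rearrangement and division by $s_{k+1}$, the last inequality is (2.3). Finally,

$$P_T=s_ThI\preceq2\rho^2h^2I=\tfrac89I\preceq P_*.\qquad\square$$

### 4.3 Examples

#### 4.3.1 The factor must grow with the dimension

Let $n\ge3$, and let the state describe masses on $n$ sites of a ring. Mass advances by one site per step, except that the mass at site 1 goes to sites 2 and 3 in proportions $(1-\delta)/2$ and $(1+\delta)/2$. Multiply the dynamics by $\vartheta<1$. This system has one scalar block, and it contracts the $\ell_1$ norm at level 1.

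At $\vartheta=1$, the transfer function of the channel is

$$\frac{z^{1-n}-z^{-n}}{2-z^{1-n}-z^{-n}}.$$

At $z=\exp(4\pi i/(2n-1))$ its modulus is $\cot(\pi/(2n-1))$. For any $\rho>\tan(\pi/(2n-1))$, inequality (2.4) therefore fails when $\vartheta$ is close to 1.

#### 4.3.2 A repeated scalar

Let $0<a\le1/2$ and $\vartheta=1/(1+4a^2)$. On $\mathbb C^2=\mathbb R^4$, with real $\delta$, consider

$$z_+=\vartheta(z+ia\delta w),\qquad w_+=\vartheta\delta z.$$

The set $\mathcal C=\{(z,\theta z+e):|z|\le1,\ \theta\in[-1,1],\ |e|\le2a\}$ is a compact neighborhood of zero. For a point of $\mathcal C$ and $|\delta|\le1$, the number $z'=z+ia\delta w$ satisfies $|z'|\le1+3a^2$ and $|\delta z-\delta z'|\le2a$. So $\mathcal C$ is mapped into $\vartheta(1+3a^2)\mathcal C$, and the system is exponentially stable at level 1.

Suppose that $P\succ0$ satisfies $P\succeq A(\delta)PA(\delta)^T$ for $\delta=\pm\rho$. Let $s_1,s_2$ be the traces of its diagonal $2\times2$ blocks. Taking blockwise traces of $\vartheta^{-2}(P-A(\delta)PA(\delta)^T)$ gives two positive semidefinite $2\times2$ matrices.

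Their upper-left entries have average $(\vartheta^{-2}-1)s_1-a^2\rho^2s_2$, and $\vartheta^{-2}-1\le12a^2$. Hence $s_2\le12s_1/\rho^2$, and each upper-left entry is at most $24a^2s_1$. Each lower-right entry is at most $4s_2$. The off-diagonal entries differ by $2\rho s_1$, so one has modulus at least $\rho s_1$.

Nonnegativity of the determinant gives $\rho^4\le1152a^2$, and so $\rho\le6\sqrt a$. As $a\to0$, the conservatism of quadratic stability is unbounded in dimension 4.

#### 4.3.3 Time-varying data

This example imitates the Tribes function of Ben-Or and Linial [2]. In dimension 2, repeat the following operations periodically:

1. Set $x_2\leftarrow x_1$.
2. Perform $m$ steps $x_2\leftarrow(1+\delta_j)x_2/2$.
3. Set $x_1\leftarrow\vartheta(x_1-x_2)$ and $x_2\leftarrow0$.

At level 1, each period multiplies $x_1$ by a number in $[0,\vartheta]$, so the system is exponentially stable for $\vartheta<1$.

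A periodic certificate of the form (2.4) also covers complex gains, as is seen by adding its instances for the real and imaginary parts. The gains $\delta_j=e^{i\pi/m}-1$ have modulus at most $\pi/m$, and give the multiplier $\vartheta(1+2^{-m})$. For $\vartheta$ close to 1 this exceeds 1, so no such certificate exists at level $\pi/m$.

## 5 Conclusions

For time-invariant data and independent time-varying blocks, the standard semidefinite relaxation loses only a polynomial factor in the uncertainty level. In the affine case this factor depends on the state dimension alone. Proposition 4.1 also shows that stability against memoryless parameters implies, within that factor, an $\ell_1$ small-gain condition of the type studied in [8].

The optimal exponent for the affine stability problem lies between 1 and 37, and remains open. Guarantees for greedy multiplier selection and for the measurement step are not addressed here.

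## Appendix

## A Technical lemmas

The summation bound in the first lemma is the total-sensitivity argument familiar from [9].

**Lemma A.1 (Auerbach bases).** *Modulo its kernel, a seminorm $N$ on $\mathbb R^d$ has a basis of unit vectors whose coordinate functionals $f_a$ satisfy $|f_a|\le N\le\sum_a|f_a|$. If $\mathcal Z=\sum_i[-1,1]Y_i$ spans a space of dimension $d$, then its gauge satisfies $\sum_i\|Y_i\|_{\mathcal Z}\le d$.*

**Proof.** The first statement is Auerbach's lemma. For the second, $\sum_i|f_a(Y_i)|=\max_{\mathcal Z}f_a\le1$. Sum over $a$. □

The next argument goes back to the Hankel singular value bound of Boyd and Doyle [5].

**Lemma A.2 (Impulse responses).** *If $\Phi\in\mathbb R^{n\times n}$ is stable and $h_t=c^T\Phi^tb$, then*

$$\sum_{t\ge0}|h_t|\le2n\min\Big\{\max_{|z|=1}|c^T(zI-\Phi)^{-1}b|,\ \pi\sup_t(t+1)|h_t|\Big\}.$$

*If $S$ is rational of degree at most $n$, without poles on the unit circle, then its Laurent coefficients there have absolute sum at most $3n\max_{|z|=1}|S|$.*

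**Proof.** The Hankel matrix $(h_{i+j})$ has rank at most $n$. Its diagonal and first superdiagonal contain all the $h_t$, and each has absolute sum at most the trace norm. Its operator norm is at most the supremum of the symbol. By Hilbert's inequality, it is also at most $\pi\sup_t(t+1)|h_t|$.

For $S$, apply the same argument to the positive and negative coefficients. The two Hankel ranks sum to at most $n$, and the constant coefficient is at most $\max|S|$ in modulus. □

**Lemma A.3 (Doubling).** *For real $n\times n$ matrices $\Phi,D$, let $d(s)=\max_{\delta\in[-s,s]}\mathrm{sr}(\Phi+\delta D)-1$, and suppose that $d(1/2)>0$. Put $N=n^2$, $\gamma=1/(576N^3)$ and $\Lambda=(4N)^{2N^2}$. Then $d(s+\gamma)\le\Lambda d(s)$ for some $s\in[1/2,3/4]$.*

**Proof.** The continuous function $y(\delta)=\mathrm{sr}(\Phi+\delta D)^2-1$ is a root of

$$\det\big((1+y)I-(\Phi+\delta D)^{\otimes2}\big)=\sum_{j=0}^Na_j(\delta)y^j,\qquad a_N=1,\quad\deg a_j\le2N.$$

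The nonzero polynomials $a_j(\pm\delta)$ have at most $4N(N+1)$ roots in total. Choose $s\in[1/2,3/4]$ at distance at least $1/(72N^2)$ from their real parts. On $[s,s+\gamma]$, each of these polynomials stays within a factor 2 of its value at $s$.

When $y\ne0$, the two largest terms $|a_j(\delta)y^j|$ are within a factor $N$ of each other. On either interval $\pm[s,s+\gamma]$, the number $\log|y|$ therefore lies within $\log(4N)$ of one of at most $N^2$ fixed numbers.

By continuity, if $y$ is positive somewhere on such an interval, then it is positive throughout and varies by a factor at most $\Lambda$. The same is then true of $\sqrt{1+y}-1$. The maximum defining $d(s+\gamma)$ is attained either in $[-s,s]$ or on one of these two intervals, and the claim follows. □

**Lemma A.4 (Rump [12]).** *Let $Y\in\mathbb R^{d\times d}$. If $I-\Delta Y$ is nonsingular for every diagonal $\Delta$ with entries in $[-1,1]$, then $\mathrm{sr}(|Y|)\le(3+2\sqrt2)d$.*
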